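# No-Regret Goal-Oriented Exploration without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the *stochastic shortest path* (SSP) problem assume that transitions are Markov and never change. This excludes hidden variables, drifting dynamics and unobserved opponents. We remove the assumption. Costs and transitions may depend arbitrarily on the history, and we only require that one unknown policy satisfy a Bellman *inequality* for one unknown function bounded by $B$. With $S$ states, $A$ actions, $K$ episodes and costs at least $c_{\min}$, we show that the minimax regret is

$$\widetilde\Theta\Big(B\cdot\min\big\{S\sqrt{AK}+S^2A,\ \ (HSA)^{1/3}K^{2/3}+HSA\big\}\Big),\qquad H:=B/c_{\min}.$$

Thus a $\sqrt K$ rate with logarithmic dependence on the horizon needs no transition model. Its price relative to Markov SSP is a factor $\sqrt S$. The additive term $BS^2A$, conjectured to be loose in Markov SSP, is unavoidable here, even for a single episode. Our main algorithm holds an auction that assigns candidate value functions to states, so that every unit of excess cost counts as evidence against a fixed share of the candidates.

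## 1. Introduction

In goal-oriented reinforcement learning, an agent pays costs until it reaches a goal state, and nothing else ends an episode (Bertsekas and Tsitsiklis, 1991). Tarbouriech et al. (2020) gave the first no-regret algorithm for this problem that allows loops and improper policies. For costs in $[c_{\min},1]$ and SSP-diameter $D$, its regret is $\widetilde O(DS\sqrt{ADK/c_{\min}}+D^2S^2A)$. One restriction on the dynamics remains in their setting: every state-action pair has a fixed transition law. This fails in a maze with moving obstacles, in a game against an adaptive opponent, and whenever the agent's state is a coarse summary of the true one.

The Markov case has since been sharpened. Rosenberg et al. (2020) proved a lower bound $\Omega(B\sqrt{SAK})$, where $B$ bounds the optimal value function. Cohen et al. (2021) and Tarbouriech et al. (2021) matched it. The latter obtained $\widetilde O(B\sqrt{SAK}+BS^2A)$ and conjectured that $S^2A$ can be replaced by $SA$. Dann et al. (2023) obtained the same bound without knowing $B$. All these analyses use that the past outcomes of a state-action pair predict its future ones.

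Earlier work on adversarially influenced transitions follows two lines. In the first, the agent observes the opponent's actions, which restores a Markov model that can be estimated (Brafman and Tennenholtz, 2002; Wei et al., 2017). In the second, which is closest to ours, those actions are hidden. Tian et al. (2021) obtained $K^{2/3}$ regret against the value of the game. They also showed that competing with the best policy in hindsight is exponentially hard. Appel and Kosoy (2025) and Liu et al. (2026) reached the rate $\sqrt K$. This second line concerns a fixed horizon, and we claim no novelty for the $\sqrt K$ rate in that setting.

The goal-oriented setting raises three further difficulties: **1)** the environment may trap the agent forever, so all the learning may have to take place within one episode; **2)** states are revisited, so there are no layers on which to run an induction; **3)** when costs are small, episodes are very long, so the agent cannot afford a statistical error at every step.

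Our contributions are: **1)** We formulate SSP under a single drift condition, which covers Markov SSP and shortest path games with hidden opponents (Sect. 2). **2)** We give a model-free algorithm with constant time per step and regret $\widetilde O(B(HSA)^{1/3}K^{2/3}+BHSA)$ (Sect. 3). **3)** We give an algorithm with regret $\widetilde O(BS\sqrt{AK}+BS^2A)$, and prove that the better of the two is minimax optimal for every $K$ (Sect. 4). To our knowledge, these are the first regret bounds for SSP with non-Markov transitions. **4)** We treat unknown $B$, zero costs, simultaneous-move games and average costs (Sect. 5). Complete proofs are in the appendix.

## 2. Stochastic Shortest Path with Arbitrary Dynamics

Let $\mathcal S$ be a set of $S$ states containing the initial state $s_0$. Let $\bar s\notin\mathcal S$ be the goal, and let $\mathcal A=\{1,\dots,A\}$. At step $t$ the agent is in $s_t\in\mathcal S$ and picks an action $a_t$. It then observes a cost $c_t$ and a state $s'_t\in\mathcal S\cup\{\bar s\}$. If $s'_t=\bar s$, the episode ends and $s_{t+1}=s_0$. Otherwise $s_{t+1}=s'_t$. We write $g_t:=\mathbb 1\{s'_t=\bar s\}$.

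An *environment* is any rule that maps the entire history and the action $a_t$ to a law for $(c_t,s'_t)$. We write $\mathbb E^a_t$ for the expectation under this law when $a_t=a$.

**Assumption 1.** All costs lie in $[c_{\min},1]$ for a known $c_{\min}>0$.

**Definition 1.** A *certificate* is a policy $\pi:\mathcal S\to\mathcal A$ together with a function $V\ge0$ on $\mathcal S\cup\{\bar s\}$ such that $V(\bar s)=0$ and, after every possible history,

$$\mathbb E_t^{\pi(s_t)}\big[c_t+V(s'_t)\big]\le V(s_t).\tag{1}$$

**Assumption 2.** There is a certificate with $\|V\|_\infty\le B$, for a known $B\ge1$.

The agent knows neither $\pi$ nor $V$. Actions other than $\pi(s)$ are unconstrained, and the law of $\pi(s)$ itself may change at every step. By optional stopping, an episode of $\pi$ has expected cost at most $V(s_0)$ and expected length at most $H:=B/c_{\min}$.

The setting includes the following cases.

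- *Markov SSP.* The optimal pair $(\pi^\star,V^\star)$ is a certificate.
- *Shortest path games* (cf. Patek and Bertsekas, 1999). A hidden opponent sees $a_t$ and picks the law of the outcome from an unknown finite set attached to $(s_t,a_t)$. Suppose min-max value iteration from zero stays bounded. Then its limit $V$, with a minimizing policy, is a certificate. No agent can guarantee less than $V(s_0)$ per episode, even if it knows the game.
- *State aggregation.* The agent sees only the cell of a hidden state, and (1) holds at every hidden state for some $\pi$ and $V$ that are constant on cells.

The next lemma turns (1) into an exponential inequality on a grid. The error it introduces is multiplicative, so it does not grow with the length of an episode.

**Lemma 1.** Let $\varepsilon\in(0,1]$, $0<\lambda\le\varepsilon/(6B)$ and $0<\xi\le\varepsilon c_{\min}$. There is a function $U$ with values in $\{0,\xi,2\xi,\dots\}$ such that $U\le(1+5\varepsilon)V$ and, after every possible history,

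$$\mathbb E_t^{\pi(s_t)}\exp\big(\lambda[c_t+U(s'_t)-U(s_t)]\big)\le1.\tag{2}$$

**Learning problem.** Let $T_K$ be the last step of episode $K$. The regret of an algorithm $\mathfrak A$ is

$$\Delta(\mathfrak A,K):=\sum_{t=1}^{T_K}c_t-K\,V(s_0).$$

It is infinite if some episode never ends. Our upper bounds hold for any certificate satisfying Asm. 2. In Markov SSP with $V=V^\star$, this is the regret of Tarbouriech et al. (2020). We take $K$ to be known until Sect. 5.

## 3. Short-Horizon SSP

We first show why pooling past observations is unsafe. In this illustration we neglect costs of order $c_{\min}$.

During the first $K/2$ episodes, $s_0$ leads at cost $0.4$ to a state $y_1$, from which the goal is free either directly or through a state $x$. Afterwards, $s_0$ leads at no cost to a state $y_2$. From $y_2$, the direct route costs $0.4$, while leaving $x$ now costs $1$. The direct routes give a certificate with $V(s_0)=0.4$. An agent that used $x$ in the first half and trusts its average cost keeps using it for $\Omega(K)$ more episodes, and so suffers linear regret.

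When $H$ is moderate, a simple remedy is to keep only a lower bound on each value, and to discard the data behind it. This is in the spirit of real-time heuristic search (Korf, 1990; Koenig, 2001).

> **Algorithm 1: ROTOR-SSP** (parameters $\lambda,\xi,\delta$)
>
> Each state $s$ stores a level $\phi(s)=0$, an account $G(s)=0$ and a pointer to action $1$. Set $\phi(\bar s)=0$. At step $t$:
> 1. Play the action indicated by the pointer of $s_t$.
> 2. Add $c_t+\phi(s'_t)-\phi(s_t)$ to $G(s_t)$.
> 3. If $G(s_t)\ge\lambda^{-1}\log(S/\delta)$, reset $G(s_t)$ to $0$ and advance the pointer cyclically. If the pointer returns to action $1$, add $\xi$ to $\phi(s_t)$.

**Theorem 1.** Let $\iota=\log(eS/\delta)$, $\varepsilon=\min\{1,(HSA\iota/K)^{1/3}\}$, $\lambda=\varepsilon/(6B)$ and $\xi=\varepsilon c_{\min}$. With probability at least $1-\delta$,

$$\Delta(\text{ROTOR-SSP},K)\le60B\big((HSA\iota)^{1/3}K^{2/3}+HSA\iota\big).$$

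The algorithm stores $3S$ numbers and takes constant time per step. However, it tests every action at each of about $H/\varepsilon$ levels. This causes both the rate $K^{2/3}$ and the polynomial dependence on $H$. The next algorithm avoids this cost by working with a central guess of the value function.

## 4. General SSP

### 4.1 The AUCTION-SSP Algorithm

A *candidate* $i$ is a pair $(\pi_i,U_i)$, where $\pi_i:\mathcal S\to\mathcal A$ and $U_i:\mathcal S\to\{0,\xi,2\xi,\dots\}\cap[0,1/\lambda]$. Let $\mathcal C$ be the set of all candidates.

The algorithm proceeds in *attempts*. Each attempt has a target $\theta$ and tries to keep $\sum_t(c_t-\theta g_t)$ bounded. In other words, it tries to spend at most $\theta$ per episode.

**Claims.** An attempt maintains a price $\phi(s)$ for each state. Put

$$m_i:=\max_{y\in\mathcal S}\{\phi(y)-U_i(y)\}.$$

We say that $i$ *claims* $s$ if this maximum is attained at $s$. In that case

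$$\phi(y)-\phi(s)\le U_i(y)-U_i(s)\qquad\text{for all }y\in\mathcal S.\tag{3}$$

So whatever the next state is, the temporal-difference error of $\phi$ at $s$ is at most that of every candidate claiming $s$. A positive error is evidence against all the claimants that recommended the action played. The agent therefore needs no prediction of the transition.

> **Algorithm 2: one attempt, with target $\theta\ge0$**
>
> Set $\phi\equiv0$ and $F_i=1$ for all $i\in\mathcal C$. At all times, the weight of $i$ is $w_i:=F_i\exp\big(\lambda m_i/(5A)\big)$. The *share* of a set of candidates is its fraction of $W:=\sum_iw_i$. At step $t$:
> 1. Raise $\phi(s_t)$ by the least $r_t\ge0$ for which the claimants of $s_t$ have share at least $1/(2S)$.
> 2. Play the action $a_t$ recommended by the largest weight of claimants. Call these claimants the *backers*. Their share is $\mu_t\ge1/(2SA)$.
> 3. Compute $X_t:=c_t-\theta g_t+\phi(s_{t+1})-\phi(s_t)$.
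> 4. For each backer, multiply $F_i$ by $1-u_t\lambda X_t$, where $u_t:=1/(10SA\mu_t)\le1/5$.

Step 1 ensures that enough weight is at stake wherever the environment sends the agent. The factor $\exp(\lambda m_i/(5A))$ makes a single potential account for both the temporal-difference errors and the price changes.

**The search for the target.** An attempt that overspends indicates that its target was too low. An attempt that does not overspend proves nothing, since the environment may have been lenient. The search must therefore be able to enlarge its step again after refining it.

> **Algorithm 3: AUCTION-SSP** (parameters $\lambda,\xi,\delta,K$)
>
> Set $R:=10SA\lambda^{-1}\log(4K|\mathcal C|/\delta)$, $\underline\theta:=0$ and $\ell:=0$. Repeatedly start a fresh attempt from the current state, with target $\theta:=\underline\theta+2^{-\ell}R$. After each step:
> - If the sum of $c_t-\theta g_t$ over the attempt exceeds $R$, the attempt *fails*. Set $\underline\theta:=\theta$ and $\ell:=\max\{\ell-1,0\}$.
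> - Otherwise, if the sum of $g_t$ over the attempt equals $2^\ell$, the attempt *succeeds*. Set $\ell:=\ell+1$.

Several ingredients have precedents. Chen et al. (2024) choose a point that balances candidates among cones in order to find fixed points of $\ell_\infty$-contractions with few queries. Balancing by raising prices recalls the auction algorithm of Bertsekas (1988). Step 4 is a Prod update (Cesa-Bianchi et al., 2007) for sleeping experts (Freund et al., 1997). Liu et al. (2026) also weight candidate value functions.

### 4.2 Regret Analysis of AUCTION-SSP

**Theorem 2.** Let $\varepsilon=\min\{1,\sqrt{S^2A/K}\}$, $\lambda=\varepsilon/(6B)$ and $\xi=\varepsilon c_{\min}$. With probability at least $1-\delta$,

$$\Delta(\text{AUCTION-SSP},K)=O\Big(B\big(S\sqrt{AK}+S^2A\big)\log(2K)\log\frac{2AHK}{\delta}\Big).$$

The smaller of the bounds in Thm. 1 and 2 is optimal. Define

$$\mathcal R:=B\cdot\min\big\{S\sqrt{AK}+S^2A,\ \ (HSA)^{1/3}K^{2/3}+HSA\big\}.$$

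**Theorem 3.** Let $S\ge64$, $A\ge2$, $H\ge8\log_2S$ and $K\ge1$. For every algorithm $\mathfrak A$, possibly randomized, there are an environment with all costs equal to $c_{\min}$ and a certificate with $\|V\|_\infty\le B$ such that

$$\mathbb E[\Delta(\mathfrak A,K)]=\Omega(\mathcal R/\log S).$$

**Corollary 1.** In the range of Thm. 3, the minimax expected regret under Asm. 1 and 2 equals $\mathcal R$, up to factors logarithmic in $S,A,H,K$.

**Dependency on $S$.** For large $K$, the minimax regret is $\widetilde\Theta(BS\sqrt{AK})$, against $\widetilde\Theta(B\sqrt{SAK})$ in Markov SSP. The dependence on $S$, $A$ and $K$ in the original bound of Tarbouriech et al. (2020) is therefore the right one when the Bellman inequality is the only available structure.

**Reaching the goal once.** Take unit costs and $K=1$. The minimax expected time to reach the goal is then $\widetilde\Theta(BSA\min\{S,B\})$. In particular, an additive term linear in $BSA$ cannot follow from (1) alone.

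**Dependency on $K$ and $H$.** If $H\ge S$, AUCTION-SSP is optimal for every $K$. If $H<S$, ROTOR-SSP is optimal for $K\le S^4A/H^2$. In particular, the rate $K^{2/3}$ is unavoidable for $HSA\le K\le S^4A/H^2$.

**Computation.** AUCTION-SSP enumerates $\mathcal C$, so its running time is exponential in $S$. Thm. 2 is a statistical result.

### 4.3 Proof Sketch of Thm. 2 and 3

The analysis of AUCTION-SSP uses only that $c_t\in[0,1]$, that $g_t\in\{0,1\}$, that $\lambda\le1/6$, and the following condition. There are a candidate $\star\in\mathcal C$ and a number $\theta^\star\in[0,1/\lambda]$ such that, after every possible history,

$$\mathbb E_t^{\pi_\star(s_t)}\exp\big(\lambda[c_t-\theta^\star g_t+U_\star(s_{t+1})-U_\star(s_t)]\big)\le1.\tag{4}$$

Lem. 1 provides (4) with $\theta^\star=U(s_0)$.

**Bound on one attempt.**

**Lemma 2.** Assume (4). Conditionally on the past, an attempt with target $\theta\ge\theta^\star$ fails with probability at most $\delta/(2K)$.

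The proof follows the potential

$$\Psi:=2\sum_{s\in\mathcal S}\phi(s)-\frac{10SA}{\lambda}\log W.\tag{5}$$

Step 1 increases $\Psi$ by at least $r_t$, and step 4 increases it by at least $X_t$. Together these increments cover the overspending. On the other hand, $1/F_\star$ is a supermartingale by (3), which keeps $\Psi$ bounded.

**Bound on the search.**

**Lemma 3.** Assume (4). With probability at least $1-\delta$, at every time $N$ up to the $K$-th step with $g_t=1$,

$$\sum_{t\le N}(c_t-\theta^\star g_t)\le42R\log(2K).$$

The proof pairs each failure with an earlier success. Either the success saved enough to pay for both, or the failure shrinks $\theta^\star-\underline\theta$ by a constant factor. Thm. 2 follows because $\log|\mathcal C|=\widetilde O(S)$.

**Lower bound.** We start from the usual tree that hides one good action among $\Omega(SA)$ (Jaksch et al., 2010). We make the agent solve this problem $M$ times, each time with a new and independent good action.

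The difficulty is that a single certificate must serve all $M$ problems. After each problem, we replace only the $O(\log S)$ states on the path to its good action, as in path copying for persistent trees (Driscoll et al., 1989). We also make the whole tree slightly slower, and compensate by shortening a delay at $s_0$. The value of a state is determined by the time at which it will be replaced. An action that is bad now can then be the good action later without violating (1). The supply of states and the range of $V$ each limit $M$, and these two limits give the two terms of the minimum in $\mathcal R$.

## 5. Relaxation of Assumptions

Variants of AUCTION-SSP handle four more settings. Each bound below holds with probability at least $1-\delta$ and is proved in App. E.

**Unknown $B$ and $K$.** With no knowledge of either, one algorithm achieves, for all $K$,

$$\Delta=\widetilde O\big(BS\sqrt{AV(s_0)K}+B^2S^2A\big).$$

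In Markov SSP we may take $B=D$. This recovers the guarantee of Tarbouriech et al. (2020), without its factor $c_{\min}^{-1/2}$, by an algorithm that does not rely on the Markov property.

**Zero costs.** Suppose $c_{\min}=0$. Suppose also that $\pi$ satisfies (1) for unit costs, with a function bounded by a known $\Upsilon\ge1$. Then Thm. 2 holds with $H$ replaced by $(B+1)K\Upsilon$ inside the logarithm.

**Randomized certificates.** If the opponent moves simultaneously, good policies may have to randomize. Let $\pi(\cdot|s)$ be a distribution, and average the left side of (1) over $a\sim\pi(\cdot|s_t)$. Then regret $\widetilde O(B(SA\sqrt K+S^2A^2))$ is achievable. This does not depend on the number of actions of the opponent.

**Average costs.** Suppose there is no goal and costs lie in $[0,1]$. Suppose also that

$$\mathbb E_t^{\pi(s_t)}[c_t+V(s_{t+1})]\le\rho+V(s_t)$$

for some unknown $\pi$, $\rho\in[0,1]$ and $V:\mathcal S\to[0,B]$. Then the cost of $N$ steps is at most $N\rho+\widetilde O(B(S\sqrt{AN}+S^2A))$.

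## 6. Conclusion and Extensions

One Bellman inequality for one policy is enough for no-regret exploration in goal-oriented problems, and we have determined the resulting minimax regret for every number of episodes. Three questions remain open: *(1)* whether Thm. 2 can be achieved in polynomial time; *(2)* whether the loss incurred for unknown $B$ is necessary; *(3)* whether randomized certificates require the larger dependence on $A$.

## References

- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. *COLT*, 2025.
- Bertsekas, D. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.
- Bertsekas, D. and Tsitsiklis, J. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
- Brafman, R. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
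- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Chen, X., Li, Y. and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- Cohen, A., Efroni, Y., Mansour, Y. and Rosenberg, A. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
- Dann, C., Wei, C.-Y. and Zimmert, J. A unified algorithm for stochastic path problems. *ALT*, 2023.
- Driscoll, J., Sarnak, N., Sleator, D. and Tarjan, R. Making data structures persistent. *JCSS*, 1989.
- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.
- Jaksch, T., Ortner, R. and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Koenig, S. Minimax real-time heuristic search. *Artificial Intelligence*, 2001.
- Korf, R. Real-time heuristic search. *Artificial Intelligence*, 1990.
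- Liu, J., Luo, H., Ratliff, L. and Zhang, Z. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Patek, S. and Bertsekas, D. Stochastic shortest path games. *SIAM Journal on Control and Optimization*, 1999.
- Rosenberg, A., Cohen, A., Mansour, Y. and Kaplan, H. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 1964.
- Tarbouriech, J., Garcelon, E., Valko, M., Pirotta, M. and Lazaric, A. No-regret exploration in goal-oriented reinforcement learning. *ICML*, 2020.
- Tarbouriech, J., Zhou, R., Du, S., Pirotta, M., Valko, M. and Lazaric, A. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.
- Tian, Y., Wang, Y., Yu, T. and Sra, S. Online learning in unknown Markov games. *ICML*, 2021.
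- Wei, C.-Y., Hong, Y.-T. and Lu, C.-J. Online reinforcement learning in stochastic games. *NeurIPS*, 2017.

---

## A. Proof of Lem. 1 and Thm. 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Proof of Lem. 1.** Let $Z=B/\varepsilon$ and $f=\log(1+V/Z)$. By (1),

$$\mathbb E_t^{\pi(s_t)}\left[\frac{Z+V(s'_t)+c_t}{Z+V(s_t)}\right]\le1.$$

For $x>0$ we have $\log\frac{x+c}{x}\ge\frac{c}{x+c}$. Also $V(s'_t)+c_t\le2B$. Hence the logarithm of the ratio above is at least

$$\frac{c_t}{Z+2B}+f(s'_t)-f(s_t).$$

Put $\lambda_0=1/\big((1+\varepsilon)(Z+2B)\big)$. Let $U$ be $f/\lambda_0$ rounded down to a multiple of $\xi$. Since $\xi\le\varepsilon c_t$,

$$\lambda_0\big[c_t+U(s'_t)-U(s_t)\big]\le\lambda_0(1+\varepsilon)c_t+f(s'_t)-f(s_t).$$

This proves (2) for $\lambda_0$. Since $\lambda_0=\varepsilon/\big((1+\varepsilon)(1+2\varepsilon)B\big)\ge\lambda$, Jensen's inequality gives (2) for $\lambda$. Finally,

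$$U\le V/(Z\lambda_0)=(1+\varepsilon)(1+2\varepsilon)V\le(1+5\varepsilon)V.\qquad\square$$

**Proof of Thm. 1.** Take $U$ from Lem. 1, so that $U\le6B$. Let $\phi_t$ denote the levels at the start of step $t$. Put $X_t=c_t+\phi_t(s'_t)-\phi_t(s_t)$. A *test* at a state is the sequence of visits between two resets of its account.

*The levels stay below $U$.* Call step $t$ *critical for $s$* if $s_t=s$, $a_t=\pi(s)$, $\phi_t(s)=U(s)$ and $\phi_t\le U$ everywhere. At such a step, $X_t\le c_t+U(s'_t)-U(s_t)$. By (2), the product of $e^{\lambda X_t}$ over the steps critical for $s$ is a supermartingale. With probability at least $1-\delta$, none of these $S$ products ever reaches $S/\delta$. We work on this event.

Suppose that $s$ is the first state whose level exceeds $U(s)$. Levels move on the grid of $U$, so the test of action $\pi(s)$ at level $U(s)$ must have reached the threshold. The steps of that test are exactly the steps critical for $s$. This contradicts the event, so $\phi_t\le U$ for all $t$.

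*The cost.* We have $c_t=X_t+\phi_t(s_t)-\phi_t(s'_t)$. Within an episode, the last two terms telescope to at most the level of the starting state plus the level increases during the episode. All level increases together are at most $6BS$. Therefore, for every $N\le T_K$,

$$\sum_{t\le N}c_t\le K\,U(s_0)+6BS+\sum_{t\le N}X_t.$$

There are at most $SA(6B/\xi+1)\le7HSA/\varepsilon$ tests, counting unfinished ones. Each contributes at most $\lambda^{-1}\log(S/\delta)+7B\le7B\iota/\varepsilon$ to the last sum. The cost is thus bounded, so $T_K<\infty$ by Asm. 1, and

$$\Delta\le5\varepsilon BK+55\,BHSA\iota/\varepsilon^2.$$

Substituting $\varepsilon$ finishes the proof. $\square$

## B. Proof of Lem. 2, Lem. 3 and Thm. 2

**Proof of Lem. 2.** Number the steps of the attempt from $1$. Let $\phi_t$ denote the prices after the raise at step $t$, with $\phi_0=0$. Let $\Psi_t$ denote the potential (5) at the end of step $t$.

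*An elementary inequality.* For $u\in[0,1/5]$ and $y\le\log4$,

$$1-uy\ \ge\ \frac1{1-u+ue^y}\ >0.\tag{6}$$

Indeed, the middle expression is concave in $y$ wherever $ue^y\le1-u$, which includes $y\le\log4$. The left side is its tangent at $y=0$.

After the raise, $s_t$ has a claimant. So (3) gives $\lambda X_t\le\lambda+1\le7/6<\log4$. Thus (6) applies to $y=\lambda X_t$, and all weights stay positive.

*Raising a price.* As $\phi(s_t)$ increases, a claimant of $s_t$ remains one, and its $m_i$ grows at unit rate. The other $m_i$ stay constant. The share of the claimants is therefore nondecreasing and right-continuous, and it eventually equals $1$. So $r_t$ is well defined.

Before the raise is complete, the share is below $1/(2S)$. The function $\Psi$ is continuous and piecewise smooth in $\phi(s_t)$, with right derivative

$$2-\frac{10SA}{\lambda}\cdot\frac{\lambda}{5A}\cdot\text{share}=2-2S\cdot\text{share}\ \ge\ 1.$$

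Hence the raise increases $\Psi$ by at least $r_t$.

*Updating the weights.* Step 4 multiplies $W$ by

$$1-\mu_tu_t\lambda X_t=1-\frac{\lambda X_t}{10SA}\le\exp\Big(-\frac{\lambda X_t}{10SA}\Big).$$

So it changes $\Psi$ by at least $X_t$, whatever the sign of $X_t$.

*Telescoping.* We have $\phi_t(s_t)=\phi_{t-1}(s_t)+r_t$, and prices are nonnegative. Thus

$$\sum_{t\le N}(c_t-\theta g_t)=\sum_{t\le N}(X_t+r_t)+\phi_0(s_1)-\phi_N(s_{N+1})\le\Psi_N-\Psi_0.\tag{7}$$

*The true candidate keeps its weight.* Suppose that $\star$ is a backer at step $t$. Then $a_t=\pi_\star(s_t)$. By (3) and $\theta\ge\theta^\star$,

$$X_t\le c_t-\theta^\star g_t+U_\star(s_{t+1})-U_\star(s_t).$$

So $\mathbb E_t^{a_t}e^{\lambda X_t}\le1$ by (4). The backers and $u_t$ are fixed before the outcome is drawn. By (6),

$$\mathbb E_t^{a_t}\Big[\frac1{1-u_t\lambda X_t}\Big]\le1-u_t+u_t\,\mathbb E_t^{a_t}e^{\lambda X_t}\le1.$$

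At all other steps $F_\star$ is unchanged. Hence $1/F_\star$ is a nonnegative supermartingale. With probability at least $1-\delta/(2K)$, we have $F_\star\ge\delta/(2K)$ at all times.

*Conclusion.* On this event, use $W\ge w_\star$ and $\phi(s)-m_\star\le U_\star(s)\le1/\lambda$ to get

$$\Psi_N\le2\sum_s\big(\phi_N(s)-m_\star\big)+\frac{10SA}\lambda\log\frac{2K}\delta\le\frac{2S}\lambda+\frac{10SA}\lambda\log\frac{2K}\delta.$$

Initially every $m_i\le0$, so $\Psi_0\ge-10SA\lambda^{-1}\log|\mathcal C|$. Since $2S\le10SA\log2$, the right side of (7) never exceeds $R$. $\square$

**Proof of Lem. 3.** Call a failure *wrongful* if its target is at least $\theta^\star$. Since $R\ge1/\lambda\ge\theta^\star$, every failure at $\ell=0$ is wrongful. So until the first wrongful failure, there are no more failures than successes. Each success contains a step with $g_t=1$, so only the first $2K$ attempts matter. By Lem. 2, with probability at least $1-\delta$ none of them fails wrongfully. We work on this event.

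The gap $\gamma:=\theta^\star-\underline\theta$ is then nonincreasing and lies in $[0,R]$. Reaching an index $\ell\ge1$ requires a success at $\ell-1$, so $2^\ell\le2K$ throughout.

Define the *excess* of an attempt as its sum of $c_t-\theta^\star g_t$. We have $\theta-\theta^\star=2^{-\ell}R-\gamma$, which gives three cases.

- A failure has $\theta<\theta^\star$, so its excess is at most $R+1\le2R$.
- A success at index $\ell$ has excess at most $R+2^\ell(2^{-\ell}R-\gamma)=2R-2^\ell\gamma$.
- An unfinished attempt has excess at most $2R$.

The index $\ell$ performs a walk with steps $\pm1$. Match each failure at $\ell$ with the latest success at $\ell-1$. This matching is injective, and at most $\log_2(2K)$ successes are unmatched.

Consider a matched pair, and let $\gamma$ be the gap just before its failure. The gap at its success was no smaller, so the pair has excess at most $4R-2^{\ell-1}\gamma$. If this is positive, then $2^{-\ell}R>\gamma/8$. The failure then multiplies the gap by less than $7/8$.

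Every failure requires $\gamma>2^{-\ell}R\ge R/(2K)$. Hence at most $1+\log(2K)/\log(8/7)$ pairs have positive excess. The total excess is at most

$$4R\big(1+7.5\log(2K)\big)+2R\big(1+\log_2(2K)\big)\le42R\log(2K).\qquad\square$$

**Proof of Thm. 2.** The function $U$ of Lem. 1 satisfies $U\le6B\le1/\lambda$, so $(\pi,U)\in\mathcal C$. With $\theta^\star=U(s_0)$, we have $U(s_{t+1})-\theta^\star g_t=U(s'_t)$. Thus (2) is (4). By Lem. 3 the cost stays bounded, so $T_K<\infty$, and

$$\Delta\le5\varepsilon KV(s_0)+\frac{2520\,BSA}{\varepsilon}\log(2K)\log\frac{4K|\mathcal C|}\delta.\tag{8}$$

Since $\varepsilon^{-2}\le K$, we have $|\mathcal C|\le\big(A(1+6H/\varepsilon^2)\big)^S\le(7AHK)^S$. It remains to use $\varepsilon K\le S\sqrt{AK}$ and $S^2A/\varepsilon\le S\sqrt{AK}+S^2A$. $\square$

## C. Proof of Thm. 3

Divide all costs by $c_{\min}$, so that every step costs $1$ and $V$ must be bounded by $H$. We construct a random environment and bound the expected regret averaged over it. Put

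$$L=\lfloor\log_2(S/2)\rfloor,\qquad n=2^{L-1}A.$$

Then $S/4<2^L\le S/2$, $SA/8<n\le SA$, $n\ge32$ and $\min\{S,H\}\ge8L$.

Fix an integer $M\ge1$ and a number $\epsilon\in(0,1]$ such that

$$M\le\frac S{4L},\qquad M\epsilon\le\frac H{8L}.\tag{9}$$

For $1\le j\le M+1$, set $v_j=H/2+j\epsilon L$. By (9), $v_j\le3H/4$.

### C.1 A tree with one certificate for $M$ problems

Take a complete binary tree with depths $0,\dots,L-1$, and call its nodes *positions*. At an internal position, action $1$ leads to the left child and all other actions lead to the right child.

An *arm* is a bottom position together with an action, so there are $n$ arms. A *pass* consists of the $L$ steps that go down from the root and play an arm. Draw arms $z_1,\dots,z_M$ independently and uniformly.

The interaction has $M$ *periods*, and $z_j$ is the good arm of period $j$. In each period, each position is occupied by one state. At the end of period $j$, the $L$ states on the path to $z_j$ are replaced by new states, named by $j$ and their depth. The arrangement of states in period $j$ therefore depends only on $z_1,\dots,z_{j-1}$.

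For a tree state $u$, let $e(u)$ be the period at the end of which $u$ is replaced. Set $e(u)=M+1$ if it never is. If $e(u)\le M$, let $\pi(u)$ be the action that leads toward, or plays, the arm $z_{e(u)}$. Otherwise let $\pi(u)=1$. Define

$$V(u)=v_{e(u)}-\operatorname{depth}(u),\qquad V(s_0)=H.$$

The root of period $j$ has value $v_j$.

*Internal states.* A state is replaced only together with all its ancestors. So the children of $u$ do not change while $u$ is in place, and the child $u'$ selected by $\pi(u)$ satisfies $e(u')=e(u)$. Thus $1+V(u')=V(u)$, which is (1).

*The initial state.* In period $j$, every action at $s_0$ moves to the current root with probability $1/(H-v_j)$, and otherwise stays at $s_0$. In episodes after the last period, every action at $s_0$ reaches the goal with probability $1/H$, and otherwise stays. In both cases (1) holds with equality. The later episodes have zero expected regret.

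It remains to specify the arms and the lengths of the periods. We do so in two ways. Each uses at most $2^L+2ML\le S$ states. Unused states are never visited.

### C.2 The additive term

**Lemma 4.** If (9) holds with $\epsilon=1$, the average expected regret can be made at least $MnH/32$.

*Proof.* All periods take place within the first episode. In period $j$, every arm other than $z_j$ returns to the root. The arm $z_j$ enters a *lock* with probability $p_j=L/(v_j-L)\le1/4$, and otherwise returns to the root.

The lock is a chain of $L$ new states with values $L,L-1,\dots,1$. Each has a secret action, uniform in $\{1,2\}$ and independent of everything else, which $\pi$ plays. The secret action moves along the chain and finally to the goal. Any other action ends the period and leads to the root of period $j+1$, or to the goal if $j=M$.

Condition (1) clearly holds in the locks. Let $u$ be a bottom state in period $j$.

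- If $e(u)=j$, the left side of (1) is $1+p_jL+(1-p_j)v_j=v_j-(L-1)=V(u)$.
- If $e(u)>j$, it is $1+v_j=v_{j+1}-(L-1)\le V(u)$.

Condition on the history at the start of period $j$. The arm $z_j$ is still uniform. The sequence of arms that the agent would play as long as it has not entered the lock is independent of $z_j$. So it enters the lock within $m$ passes with probability at most $mp_j/n$. Taking $m=\lfloor n/(2p_j)\rfloor$ shows that the expected length of the period is at least

$$\frac{Ln}{4p_j}=\frac{n(v_j-L)}4\ge\frac{nH}8.$$

We may assume that every period ends almost surely, since otherwise the expected regret is infinite. Each lock is passed with probability at most $2^{-L}$. So each period is reached with probability at least $1-M2^{-L}\ge1/2$. The expected regret is therefore at least $MnH/16-H\ge MnH/32$. $\square$

### C.3 The leading term

**Lemma 5.** Suppose that $M\le S/(4L)$, $Mn\le K$ and $M^3n/K\le H^2/(32L^2)$. Then the average expected regret can be made at least $H\sqrt{MnK}/400$.

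*Proof.* Each period consists of $k=\lfloor K/M\rfloor$ episodes, so $k\ge\max\{n,K/(2M)\}$. Put $\epsilon=\frac12\sqrt{n/k}\le\frac12$. Then $(M\epsilon)^2\le M^3n/(2K)$, so (9) holds.

In period $j$, the arm $z_j$ reaches the goal with probability $p_j=L/v_j\le1/4$. Every other arm does so with probability $(1-\epsilon)p_j$. Otherwise the agent returns to the root. Let $u$ be a bottom state in period $j$.

- If $e(u)=j$, the left side of (1) is $1+v_j-L=V(u)$.
- If $e(u)>j$, it is $1+v_j-(1-\epsilon)L=v_{j+1}-(L-1)\le V(u)$.

Condition on $z_1,\dots,z_{j-1}$ and on the history before period $j$. Let $N$ be the number of passes in the period. Let $N'$ be the number of those that do not play $z_j$. Counting arrivals at the goal in expectation gives

$$k=p_j\mathbb E[N]-\epsilon p_j\mathbb E[N'].$$

The expected regret of the period is therefore

$$k(H-v_j)+L\,\mathbb E[N]-kH=\epsilon L\,\mathbb E[N'].\tag{10}$$

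View the passes as an $n$-armed Bernoulli bandit, continued arbitrarily after the period ends. Consider its first $m=\lfloor k/(4p_j)\rfloor\ge k/(8p_j)$ rounds, and let $N_z$ count the plays of arm $z$. Let $\mathbb P_z$ be the law when $z$ is the good arm. Let $\mathbb P_0$ be the law when all arms have mean $(1-\epsilon)p_j$.

By the chain rule and the bound $\mathrm{kl}(q,p)\le(p-q)^2/(p(1-p))$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le2\epsilon^2p_j\,\mathbb E_0[N_z].$$

At most one arm has $N_z>m/2$. By the inequalities of Pinsker and Jensen,

$$\frac1n\sum_z\mathbb P_z(N_z>m/2)\le\frac1n+\sqrt{\frac{\epsilon^2p_jm}n}\le\frac1n+\frac14\le\frac12.$$

By Markov's inequality, the period ends within $m$ passes with probability at most $mp_j/k\le1/4$. So $N'\ge m/2$ with probability at least $1/4$. Hence (10) is at least

$$\frac{\epsilon Lm}8\ge\frac{\epsilon kv_j}{64}\ge\frac{H\sqrt{nk}}{256}.$$

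Summing over the $M$ periods and using $k\ge K/(2M)$ proves the lemma. $\square$

### C.4 Choice of $M$

Let $m_0=\min\{S,H\}$.

*Case $K\le SAm_0$.* Then $\mathcal R\le2BSAm_0$. Apply Lem. 4 with $M=\lfloor m_0/(8L)\rfloor\ge m_0/(16L)$. In the original units, the regret is $\Omega(BSAm_0/L)$.

*Case $K>SAm_0$.* Let $M^\star=\min\{S,(H^2K/(SA))^{1/3}\}$. Then $M^\star\ge m_0$, and

$$\sqrt{M^\star SAK}=\min\{S\sqrt{AK},\,(HSA)^{1/3}K^{2/3}\}.$$

If $M^\star=S$, then $K\ge S^2A$. This follows from the case assumption when $H\ge S$, and from $H^2K\ge S^4A$ when $H<S$. If $M^\star<S$, then $H<S$ and $K>HSA$. In both situations,

$$K\ge M^\star SA\qquad\text{and}\qquad\mathcal R\le2B\sqrt{M^\star SAK}.$$

The choice $M=\lfloor M^\star/(4L)\rfloor\ge M^\star/(8L)$ satisfies the three conditions of Lem. 5. In the original units, the regret is $\Omega(B\sqrt{M^\star SAK/L})$.

In either case, some realization of the environment attains the average. $\square$

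## D. Proof of Cor. 1

The lower bound is Thm. 3. For the upper bound, note that the proofs of Thm. 1 and 2 remain valid when the algorithm starts after any history and in any state.

Run the better of the two algorithms with $\delta=1/(K+1)$, and let $b\ge B$ be its regret bound. Restart it whenever the cost since the last start exceeds $KB+b$. Each run costs at most $KB+b+1$. Conditionally on the past, it violates its guarantee with probability at most $\delta\le1/2$. Hence

$$\mathbb E[\Delta]\le b+\delta\Big(1+\frac1{1-\delta}\Big)(KB+b+1)=O(b).\qquad\square$$

## E. Relaxation of Assumptions

### E.1 Unknown $B$ and $K$

Use epochs $i=1,2,\dots$. Epoch $i$ ends when its own cost reaches $\Gamma_i=4^iS^2A$. It runs AUCTION-SSP with

$$\lambda=2^{-i}/6,\qquad\xi=2^{-i}c_{\min},\qquad\delta_i=2^{-i}\delta,\qquad K_i=\lceil\Gamma_i/c_{\min}\rceil.$$

The epoch contains at most $K_i$ steps. At any time, let $C_i$ be its cost so far and $k_i$ its number of completed episodes. Put $\Lambda_i=\big(i+\log(SA/(c_{\min}\delta))\big)^2$.

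If $2^i\ge B$, Lem. 1 applies with $\varepsilon_i=2^{-i}B$. By Lem. 3, with probability at least $1-\delta$, all such epochs satisfy

$$C_i\le(1+5\varepsilon_i)k_iV(s_0)+O(2^iS^2A\Lambda_i).$$

Either $C_i-k_iV(s_0)\le0$, or $k_iV(s_0)\le C_i\le\Gamma_i+1$. In both cases,

$$C_i-k_iV(s_0)=O(2^iBS^2A\Lambda_i).$$

If $2^i<B$, the same bound follows from $C_i\le\Gamma_i+1$.

So at any time in epoch $I$, the total cost exceeds $V(s_0)$ times the number of completed episodes by $O(2^IBS^2A\Lambda_I)$. If an epoch $I\ge2$ starts before episode $K$ ends, then

$$\Gamma_{I-1}\le KV(s_0)+O(2^IBS^2A\Lambda_I).$$

Hence $2^I=\widetilde O\big(B+\sqrt{KV(s_0)/(S^2A)}\big)$, which gives the claim. $\square$

### E.2 Zero costs

Let $\tau\le\Upsilon$ be the function that certifies $\pi$ for unit costs, and put $\zeta=1/(K\Upsilon)$. Give the algorithm the costs $\max\{c_t,\zeta\}$. For these costs, $(\pi,V+\zeta\tau)$ is a certificate bounded by $B+1$, so Thm. 2 applies. The true costs are no larger, and the benchmark has increased by $K\zeta\tau(s_0)\le1$. $\square$

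### E.3 Randomized certificates

*Discretization.* Let $Q=\lceil4AH/\varepsilon\rceil$. At each state there is a distribution $\pi'\ge(1-A/Q)\pi$ whose entries are positive multiples of $1/Q$. To obtain it, start from the numerators $\lfloor(Q-A)\pi(a|s)\rfloor+1$ and distribute the remainder.

Replacing $\pi$ by $\pi'$ changes the left side of (1) by at most $2BA/Q\le\varepsilon c_{\min}/2$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, the pair $(\pi',(1+\varepsilon)V)$ is a certificate bounded by $2B$. The proof of Lem. 1 applies unchanged when expectations are averaged over $a\sim\pi'$. Let $\mathcal C$ range over these grid policies, so that $\log|\mathcal C|=\widetilde O(SA)$.

*The modified attempt.* After step 1, let $q\ge1/(2S)$ be the share of the claimants, and let $\nu$ be their normalized weights. Write $\pi_i(a)$ for $\pi_i(a|s_t)$. As in matrix scaling (Sinkhorn, 1964), minimize over $x\in\mathbb R^A$ the function

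$$\sum_i\nu_i\log\sum_a\pi_i(a)e^{x_a}-\frac1A\sum_ax_a.$$

It is invariant under adding a constant to $x$. It is coercive on $\{\sum_ax_a=0\}$, because $\pi_i(a)\ge1/Q$. So it has a minimizer $x$. Let $\sigma$ be the distribution with $\sigma(a)\propto e^{-x_a}$, and put

$$b_i(a)=\frac{\pi_i(a)/\sigma(a)}{\sum_{a'}\pi_i(a')/\sigma(a')}\in[0,1].$$

The first-order condition says that $\sum_i\nu_ib_i(a)=1/A$ for every $a$.

Draw $a_t\sim\sigma$. For each claimant, multiply $F_i$ by $1-u_i(a_t)\lambda X_t$, where $u_i(a)=b_i(a)/(10Sq)\le1/5$.

*Analysis.* Whichever action is drawn, $W$ is multiplied by $1-\lambda X_t/(10SA)$, as before. Suppose that $\star$ is a claimant. Then $\sigma(a)u_\star(a)=\kappa\,\pi_\star(a)$ for some $\kappa>0$ that does not depend on $a$. By (6), (3) and the averaged form of (4), the conditional mean of the factor multiplying $1/F_\star$ is at most

$$1+\kappa\sum_a\pi_\star(a)\,\mathbb E_t^a\big[e^{\lambda X_t}-1\big]\le1.$$

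So Lem. 2 and 3 still hold, and (8) holds up to constants. Taking $\varepsilon=\min\{1,SA/\sqrt K\}$ gives the claim. $\square$

### E.4 Average costs

Run AUCTION-SSP with $g_t\equiv1$, $K=N$, $\xi=1/N$ and $\lambda=\varepsilon/(6B)$, where $\varepsilon=\min\{1,\sqrt{S^2A/N}\}$. Let $U$ be $V$ rounded down to the grid.

Under $\pi$, the variable $c_t+U(s_{t+1})-U(s_t)$ has conditional mean at most $\rho+\xi$. It lies in an interval of length $2B$. By Hoeffding's lemma, (4) holds with

$$\theta^\star=\rho+\xi+\lambda B^2/2\le1/\lambda.$$

Lem. 3 then bounds the total cost by $N\rho+1+\varepsilon BN/12+42R\log(2N)$, which is the claim. $\square$
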